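# Where to Focus, and for What Return? Spending on Treatment When Infection Spreads Through Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a health authority that pays to treat an endemic SIS infection in a population spread evenly over the plane, with contact rates that decline with distance. No part of this population is isolated, and the authority's problem is nonconvex and infinite dimensional. We solve it exactly. For every path of budgets, treating all the sick in one disc, as large as the budget permits, and treating no one else minimizes total infection at every date. Concentric policies remain best when the marginal cost of reaching patients increases.

We then measure the returns to scale, assuming that full treatment brings transmission below the epidemic threshold. If the mean contact distance is finite, a large annual budget $M$ lowers the long-run caseload by $(1+o(1))M^2/(4\pi\sigma^2)$, where $\sigma$ is the cost of holding a unit length of straight border. Spreading the money thinly achieves a reduction of order at most $M$. We also find the sharp law when the mean distance is infinite. Finally, with a finite mean distance and no discounting, a large fund $W$ averts illness of order $W^{3/2}$. We identify the constant and the limiting shape of every asymptotically optimal campaign, and show that such a campaign never spends in a burst.

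## 1 Introduction

A health agency that can afford to treat only some of the sick must decide where to treat them. It can serve every district in proportion to need, or it can serve a few districts fully. Its donors face a related question: how much more would a larger budget accomplish?

Anderson, Laxminarayan, and Salant (2010) answer the first question for isolated groups. Curing one person prevents more infections when her neighbors are healthy, so treatment has increasing returns and the whole budget should go to one group. Their argument needs three assumptions: groups never infect one another, the budget never suffices to treat a whole group, and marginal cost is constant.

Each assumption matters on a real map. An area that has been cleared is reinfected from its surroundings, a small enough area can always be treated in full, and the last patients are the hardest to reach. Nor does a map come divided into groups. The authority must choose the size and shape of the area it favors.

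In this paper we drop all three assumptions. People live at constant density on the plane, the infection starts at its endemic level, and contact rates are a nonincreasing function of distance. We obtain three main results, each of which extends to every dimension $d\ge2$.

First, *one disc is exactly optimal*. Whatever the path of budgets, the authority should treat every sick person in a disc with a fixed center and choose the radius to exhaust the budget. No policy leaves fewer people sick at any date (Theorem 3). If marginal cost rises with the intensity of treatment, any policy can be replaced by a concentric one that costs the same and does at least as well (Theorem 6).

Second, *doubling a large annual budget quadruples its long-run benefit*. This holds when full treatment brings transmission below the epidemic threshold and the mean contact distance is finite. The benefit is then asymptotic to $M^2/(4\pi\sigma^2)$. We also give the sharp law for every such contact pattern with infinite mean distance. If contacts decay like distance to the power $-(2+\gamma)$, with $0<\gamma<1$, the exponent $2$ falls to $2/(2-\gamma)$ (Theorem 5).

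Third, *a large fund earns a three-halves power*. With effective treatment, a finite mean distance, and no discounting, wealth $W$ averts $(1+o(1))|\Omega|^{-1/2}(W/3)^{3/2}$ units of sick time. Here $\Omega$ is a convex body in space and time, determined by a family of one-dimensional equations. Every asymptotically optimal campaign clears approximately a scaled copy of $\Omega$, and it spends a vanishing share of the fund in any period that is short relative to the campaign (Theorem 11). With isolated groups and tight wealth, by contrast, Anderson et al. find that everything should be spent in one period.

The intuition is geometric. Once an area is clear, few people in it need treatment, and most of them live near its edge. Benefits grow with area while running costs grow with perimeter. A campaign financed from a fixed fund faces the same tradeoff with time as an additional dimension. The difficulty is to show that nothing does better, including partial coverage, moving patches, and rapid pulses.

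The nonconvexity of SIS treatment has long limited what can be proved. Goldman and Lightwood (2002) handle a single population by comparing the paths that satisfy the necessary conditions. Gersovitz and Hammer (2004) suggest that steeply rising costs lead to interior policies. Rowthorn, Laxminarayan, and Gilligan (2009) study two connected regions and recommend treating the less infected one first, relying on simulation for optimality. For stochastic epidemics on graphs, Ganesh, Massoulié, and Towsley (2005) and Drakopoulos, Ozdaglar, and Tsitsiklis (2017) bound extinction times in terms of cuts, without identifying an exactly optimal policy.

The closest spatial work concerns pests. Sharov and Liebhold (1998) assign a cost to each unit length of a barrier zone. Bressan, Chiri, and Salehi (2022, 2023) derive such a cost from controlled traveling waves and use it to pose control problems for moving sets; see also Bressan, Marchini, and Staicu (2025). We borrow the idea of pricing a border by a traveling wave. That price need not in general be the true least cost, as the counterexamples of Bianchini and Trifone (2026) indicate. We therefore prove our bounds for all policies in the epidemic model itself. To our knowledge, neither the exact policy nor the laws of returns have been obtained before.

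Two of our methods have classical antecedents. The proof of Theorem 3 compares concentrations of mass, in the tradition of Talenti (1976) and Alvino, Trombetti, and Lions (1990). What makes it work here is that both the nonlinear infection term and the rule that only the sick are treated respect this comparison. For Theorem 11 we construct shadow prices that bound the cost of any policy from below, in the spirit of Modica (1987) and Alberti and Bellettini (1998) on phase transitions.

Section 2 solves the problem with annual budgets. Section 3 allows increasing marginal costs. Section 4 replaces annual budgets with a wealth constraint, and Section 5 concludes. The appendix shows what survives on a general contact network.

## 2 The Health Authority's problem

### 2.1 Assumptions

People live at unit density on $\mathbb R^d$, where $d\ge2$. We say "disc" for a ball in any dimension. Prevalence $I(t,x)$ follows the SIS model with spatial contacts (compare Mollison 1977):
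$$\partial_tI=\beta(1-I)\,K*I-\mu I-qI. \tag{1}$$
Here $\beta>\mu>0$ are the transmission and recovery rates, and $*$ is convolution in space. The control $q(t,x)\in[0,\alpha]$ is the rate at which treatment cures a sick person. Thus $q=\alpha$ means that every sick person at $x$ is under treatment. A *policy* is a Borel function $q$ that vanishes for $t<0$. Put $r=\beta-\mu$.

**Assumption 1.** *The kernel $K$ is a bounded probability density and a nonincreasing function of distance from the origin. For $t\le0$, prevalence is everywhere at its endemic level $r/\beta$.*

Let $w=\beta I/r$ be prevalence relative to the endemic level, and let $v=1-w$ be the infection averted. We count cases and cures in units of $r/\beta$. Then
$$\partial_tw=(\beta-rw)K*w-\mu w-qw, \tag{2}$$
$$\partial_tv=(\mu+rv)K*v-\beta v+qw=\mu w\,K*v-\beta v\,K*w+qw. \tag{3}$$

The results on returns to scale require that full treatment be able to stop the infection. The optimality of the disc does not.

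**Assumption 2.** $\alpha>r$.

Throughout, $h$ is a random vector with density $K$, so that $K*f(x)=\mathbb Ef(x+h)$. We write $B_R$ for the open ball of radius $R$ about the origin, $|A|$ for the volume of a set, and $\omega_d=|B_1|$. The letter $C$ denotes constants that do not depend on the policy or the budget.

### 2.2 Cost-minimization problem

Until Section 3 every cure costs the same, so we measure money in cures. Given a locally integrable budget path $M(t)\ge0$, a policy is *feasible* if
$$\int q(t,x)w(t,x)\,dx\le M(t)\qquad\text{for }t\ge 0.$$
We measure the social cost of infection relative to its level without treatment. Minimizing it amounts to maximizing a discounted integral of the *benefit*
$$N(t)=\int v(t,x)\,dx.$$

By (3), $\partial_tv\le\beta(K*v-v)+qw$. Comparison with this linear equation shows that $N(t)$ is at most cumulative spending. We may therefore integrate (3), obtaining
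$$N'=\int qw\,dx-r\int v\,K*w\,dx. \tag{4}$$

Identity (4) gives a benchmark. Suppose treatment is spread thinly, so that $q\le q_0<r$ everywhere. Then $w\ge1-q_0/r$ by Theorem 1(a) below. With a constant budget $M$, it follows that
$$N(t)\le M/(r-q_0)\qquad\text{for all }t. \tag{5}$$
Thin spreading thus earns at most linear returns. The same bound shows that Assumption 2 cannot simply be dropped.

We begin with some comparison properties. It is useful to allow treatment that has been in force since the infinite past. We write $y=(t,x)$.

**Theorem 1.** *For every Borel $q:\mathbb R^{1+d}\to[0,\alpha]$, equation (2) has a largest solution $w_q:\mathbb R^{1+d}\to[0,1]$. If $q$ is a policy, this is the solution starting from the endemic state. Moreover:*

*(a) If $q\le\tilde q$ up to date $t$, then $w_q\ge w_{\tilde q}$ up to date $t$. Any time-independent function with values in $[0,1]$ that makes the right side of (2) nonnegative lies below $w_q$.*

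*(b) If $q_j\to q$ at every point off some hyperplane, then $\limsup_j w_{q_j}\le w_q$ at every point off that hyperplane.*

*(c) Under Assumption 2, there is a nonincreasing function $\eta(\ell)\to0$ such that $w_q(y)\le\eta(\ell)$ whenever $q=\alpha$ within distance $\ell$ of $y$.*

*Proof.* Put $\Lambda=\alpha+\beta$. Bounded solutions of (2) are the fixed points of
$$T_qw(t,x)=\int_0^\infty e^{-\Lambda\tau}\big[(\Lambda-\mu-q)w+(\beta-rw)K*w\big](t-\tau,x)\,d\tau .$$
On functions with values in $[0,1]$, the bracket lies in $[0,\Lambda]$, is nondecreasing in $w$, and is nonincreasing in $q$. Hence the iterates $T_q^m1$ decrease to a fixed point $w_q$, which dominates every $w$ with $w\le T_qw$. This proves (a). For a policy, all iterates equal $1$ when $t\le0$, and the solution thereafter is unique by Gronwall's inequality.

For (b), suppose $y$ is off the hyperplane. Then so are $y+(0,h)$ and $y-(\tau,0)$ for almost every $h$ and $\tau$. By induction and dominated convergence, $T_{q_j}^m1(y)\to T_q^m1(y)$ for each $m$. Since $w_{q_j}\le T^m_{q_j}1$, the claim follows on letting $m\to\infty$.

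For (c), let $\eta(\ell)=w_q(0)$ for $q=\alpha1_{\{|y|<\ell\}}$. When $q\equiv\alpha$, the function $w_q$ is a constant satisfying $rw(1-w)=\alpha w$, so it is zero. Now apply (b), then (a). $\square$

The construction commutes with translations and with rotations of space. In particular, let $n=(a,\nu)\in\mathbb R\times\mathbb R^d$ be a unit vector, and treat everyone who is sick in the half-space $\{n\cdot y<0\}$. Then $w_q(y)=U_n(n\cdot y)$, where $U_n$ is nondecreasing by (a). It solves
$$aU'=(\beta-rU)\,kU-\mu U-\alpha1_{\{z<0\}}U,\qquad kU(z):=\mathbb E\,U(z+\nu\cdot h). \tag{6}$$
Define the cost of this straight border by
$$E(n)=\alpha\int_{-\infty}^0U_n(z)\,dz,\qquad \sigma=E(0,e_1). \tag{7}$$
In the plane, $\sigma$ is the annual cost of holding one unit of length of a stationary border.

### 2.3 Problem of any length

The *disc policy* sets $q=\alpha1_{B_{R(t)}}$ and chooses $R(t)$ so that $\alpha\int_{B_{R(t)}}w\,dx=M(t)$. We mark its outcomes with a bar. Let $\mathcal C$ be the set of integrable, radially nonincreasing functions with values in $[0,1]$.

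**Theorem 2.** *Under Assumption 1, the disc policy is well defined, and $\bar v(t)\in\mathcal C$ for every $t$.*

*Proof.* For $f\in\mathcal C$ and $m\ge0$, let $B[f,m]$ be the smallest centered ball on which $1-f$ has integral $m$. Put $F[f,m]=(1-f)1_{B[f,m]}$. If $B=B[f,m]$ is contained in $\tilde B=B[\tilde f,m]$, then $\int_{\tilde B\setminus B}(1-\tilde f)=\int_B(\tilde f-f)$. Therefore
$$\|F[f,m]-F[\tilde f,m]\|_1\le2\|f-\tilde f\|_1 .$$

Under the disc policy, equation (3) reads
$$\bar v(t)=\int_0^te^{-\Lambda(t-\tau)}G_\tau[\bar v(\tau)]\,d\tau,\qquad G_t[f]=(\mu+rf)K*f+\alpha\big(f+F[f,M(t)/\alpha]\big). \tag{8}$$
Now $f+F[f,m]=\max(f,1_{B[f,m]})$, and a convolution of radially nonincreasing functions is radially nonincreasing. Thus $G_t/\Lambda$ maps $\mathcal C$ into itself. It is Lipschitz in $L^1$, uniformly in $t$. The set $\mathcal C$ is closed, convex, and contains zero, so Picard iteration in (8) stays in $\mathcal C$ and converges to the unique solution. $\square$

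We can now prove the first main result. For a set $A$, let $A^*$ be the centered ball of the same volume.

**Theorem 3.** *Under Assumption 1, for every budget path, feasible policy, date $t$, and set $A$ of finite volume,*
$$\int_Av(t,x)\,dx\le\int_{A^*}\bar v(t,x)\,dx.$$
*In particular, $N(t)\le\bar N(t)$ for all $t$. The disc policy is therefore optimal for every horizon and every discount rate.*

*Proof.* Let $v^*$ be the radially nonincreasing rearrangement of $v$. Put
$$e(t)=\sup_A\Big(\int_Av-\int_{A^*}\bar v\Big)=\sup_{R\ge0}\int_{B_R}(v^*-\bar v).$$
This function is continuous and nonnegative, and $e(0)=0$. Any bounded, nonnegative, radially nonincreasing function $g$ is an integral of indicators of centered balls. Hence
$$\int g\,(v^*-\bar v)\le e\,\|g\|_\infty. \tag{9}$$

As in (8), $v(t)$ is the integral against $e^{-\Lambda(t-\tau)}$ of $(\mu+rv)K*v+(\alpha v+qw)$. Fix $A$, put $B=A^*$, and consider these two terms separately.

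For the first term, the Riesz rearrangement inequality states that $\int g\,K*f\le\int g^*\,K*f^*$ for nonnegative $f,g$ vanishing at infinity (Lieb and Loss 2001, Theorem 3.7). The rearrangement of $1_A(\mu+rv)$ is at most $1_B(\mu+rv^*)$. Therefore
$$\begin{aligned}\int_A(\mu+rv)K*v-\int_B(\mu+r\bar v)K*\bar v
&\le\int_B(\mu+rv^*)K*v^*-\int_B(\mu+r\bar v)K*\bar v\\
&=\int(v^*-\bar v)\Big(K*\big[1_B(\mu+rv^*)\big]+r1_B\,K*\bar v\Big)\\
&\le(\beta+r)e,\end{aligned}$$
where the last line uses (9).

For the second term, the cap on $q$ and the budget give
$$\int_A(\alpha v+qw)\le\min\Big\{\alpha|A|,\ \alpha\int_Av+M\Big\}. \tag{10}$$
For the disc policy and the ball $B$, (10) is an equality, because $B$ either lies inside the treated disc or contains it. So this term exceeds its counterpart under the disc policy by at most $\alpha e$.

Combining the two estimates and taking the supremum over $A$, we get $e(t)\le(\alpha+\beta+r)\int_0^te(\tau)\,d\tau$. Gronwall's inequality gives $e\equiv0$. $\square$

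### 2.4 Long-run returns to an annual budget

We first find the cost of holding a large disc. Let $w^R$ be the solution $w_q$ when $q=\alpha1_{B_R}$ at all dates. It is radial and independent of time. Define
$$H(R)=\alpha\int_{B_R}w^R,\qquad P(R)=\int_{B_R}\int_{B_R^c}K(x-x')\,dx'dx=\mathbb E\,|(B_R+h)\setminus B_R|.$$
Thus $H$ is the holding cost, and $P$ measures the contacts that cross the border.

The ratio $|(B_R+h)\setminus B_R|/R^{d-1}$ is at most $\omega_{d-1}|h|$ and tends to this value as $R\to\infty$. So $P(R)/R^{d-1}$ is bounded if $\mathbb E|h|<\infty$ and tends to infinity otherwise. In both cases $P(R)=o(R^d)$, by dominated convergence.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $R\to\infty$. If $\mathbb E|h|<\infty$, then $0<\sigma<\infty$ and $H(R)\sim\sigma d\omega_dR^{d-1}$. If $\mathbb E|h|=\infty$, then $H(R)\sim\alpha\beta P(R)/(\alpha-r)$.*

*Proof.* Write $U=U_{(0,e_1)}$. We first show that $U$ is not zero. Let $g(z)=\sin(z/\ell)$ on $[0,\pi\ell]$, and let $g=0$ elsewhere. For $z\in[0,\pi\ell]$ and $|s|\le\pi\ell$, we have $g(z+s)\ge\sin((z+s)/\ell)$. By symmetry of $h_1$,
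$$kg\ge\kappa_\ell\, g,\qquad \kappa_\ell=\mathbb E\big[\cos(h_1/\ell)1_{\{|h_1|\le\pi\ell\}}\big]\to1\quad(\ell\to\infty).$$
Choose $\ell$ and $\varepsilon\in(0,1)$ with $(\beta-r\varepsilon)\kappa_\ell\ge\mu$. Theorem 1(a) gives $U\ge\varepsilon g$. So $U>0$ on $(0,\infty)$ and $kU(0)>0$. By (6), the positive limit $U(\infty)$ is a root of $u(1-u)=0$, so it equals $1$. Since $kU$ is continuous, (6) also shows that $U>0$ just to the left of zero. Hence $\sigma>0$.

The ball $B_R$ lies in the half-space $\{\nu\cdot x<R\}$ for every unit vector $\nu$. By Theorem 1(a),
$$w^R(x)\ge U(\nu\cdot x-R). \tag{11}$$
Integrating the stationary form of (2) over a ball $B\subset B_R$ gives
$$(\alpha-r)\int_Bw^R=\beta\int_B\int_{B^c}K(x-x')\big(w^R(x')-w^R(x)\big)\,dx'dx-r\int_Bw^R\,K*w^R. \tag{12}$$
In particular,
$$H(R)\le\alpha\beta P(R)/(\alpha-r). \tag{13}$$

*Finite mean.* By (11) with $\nu=x/|x|$ and Fatou's lemma, $\liminf H(R)/(d\omega_dR^{d-1})\ge\sigma$. Together with (13), this shows that $\sigma<\infty$.

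For the reverse bound, fix $\ell$. Theorem 1(b) gives $\limsup_R w^R((R+z)e_1)\le U(z)$ for $z<0$. So the shell $B_R\setminus B_{R-\ell}$ contributes at most $(\sigma+o(1))d\omega_dR^{d-1}$ to $H(R)$. For $B=B_{R-\ell}$, (12) and Theorem 1(c) give
$$(\alpha-r)\int_Bw^R\le\beta\,\mathbb E\int_{(B+h)\setminus B}w^R\le CR^{d-1}\Big(\eta(\ell/2)\,\mathbb E|h|+\mathbb E\big[|h|1_{\{|h|>\ell/2\}}\big]\Big).$$
The last factor tends to zero as $\ell\to\infty$.

*Infinite mean.* Rewrite (12) for $B=B_R$ as
$$\beta P-\frac{\alpha-r}{\alpha}H=\beta\int_B\int_{B^c}K(x-x')\big(1-w^R(x')+w^R(x)\big)\,dx'dx+r\int_Bw^R\,K*w^R .$$
The right side is nonnegative. Points within distance $\ell$ of the border contribute $O(\ell R^{d-1})=o(P)$ to it. At points farther inside, $w^R\le\eta(\ell)$ and $K*w^R\le\eta(\ell/2)+\Pr(|h|>\ell/2)$. At points farther outside, $1-w^R\le1-U(\ell)$ by (11). In view of (13), these points contribute at most $P$ times a factor that vanishes as $\ell\to\infty$. $\square$

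Combining Theorems 3 and 4 gives the second main result.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and the budget is a constant $M>0$. The benefit of the disc policy rises to a finite limit $N_\infty(M)$, which no feasible policy exceeds at any date. As $M\to\infty$:*

*(a) If $\mathbb E|h|<\infty$, then*
$$N_\infty(M)\sim\omega_d\Big(\frac{M}{d\omega_d\sigma}\Big)^{d/(d-1)}.$$
*In the plane, $N_\infty(M)\sim M^2/(4\pi\sigma^2)$.*

*(b) If $\mathbb E|h|=\infty$, then $N_\infty(M)\sim\omega_dR_M^d$, where the limiting radius satisfies $P(R_M)\sim(\alpha-r)M/(\alpha\beta)$. In particular, if $K(x)\sim c|x|^{-d-\gamma}$ at infinity with $c>0$ and $0<\gamma<1$, then*
$$N_\infty(M)\sim\omega_d\Big(\frac{(\alpha-r)M}{\alpha\beta cP_\gamma}\Big)^{d/(d-\gamma)},\qquad P_\gamma=\int_{B_1}\int_{B_1^c}|x-x'|^{-d-\gamma}\,dx'dx.$$

*In every case, $N_\infty(M)/M\to\infty$.*

*Proof.* Starting the disc policy after a delay is feasible. By Theorem 3, $\int_B\bar v(t)$ is therefore nondecreasing in $t$ for every centered ball $B$. So $R(t)$ and $\bar N(t)$ are nondecreasing.

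Theorem 1(a) now gives $\bar w(t)\ge w^{R(t)}$, and hence $H(R(t))\le M$. Since $H(R)\to\infty$, the radius rises to a finite limit $R_M$. Theorem 1(a) and (b) give $\bar w(t)\to w^{R_M}$ almost everywhere. Thus $H(R_M)=M$. Also $R_M\to\infty$ as $M\to\infty$, because $M\le\alpha|B_{R_M}|$.

Inside the treated disc, $\bar v$ has integral $|B_{R(t)}|-M/\alpha$. Outside it, (11) gives $K*\bar w\ge kU(0)>0$. Since $\bar N'\ge0$, identity (4) bounds the integral of $\bar v$ outside the disc by $M/(r\,kU(0))$ for almost every $t$. Therefore
$$N_\infty(M)=\omega_dR_M^d+O(M).$$
By (13), $M=o(R_M^d)$. Theorem 4 now gives the stated formulas. For the power tail, scaling and dominated convergence give $P(R)\sim cP_\gamma R^{d-\gamma}$. $\square$

Comparison with (5) shows that the advantage of focusing over thin spreading grows without bound as the budget grows. The gain takes time, however, since $N(t)\le Mt$.

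## 3 Generalization to increasing marginal costs

Suppose now that treatment at intensity $q$ costs $c(q)$ per sick person. Let $c$ be continuous and convex on $[0,\alpha]$, with $c(0)=0$ and $c_0=c'(0+)>0$. The rate of spending is $\int c(q)w\,dx$. Partial coverage may now be worthwhile, but the geometry of treatment and the order of its returns are unchanged.

**Theorem 6.** *Under Assumption 1, for every policy with a locally integrable spending rate there is a policy whose intensity is nonincreasing in distance from the origin, which has the same spending path and at least the same benefit at every date.*

*If Assumption 2 also holds and the budget is a constant $M$, then no feasible policy ever has benefit above $N_\infty(M/c_0)$, and a feasible disc policy has long-run benefit $N_\infty(\alpha M/c(\alpha))$. The exponents in Theorem 5 are therefore unchanged.*

*Proof.* For $0<\theta<\alpha$, let $m_\theta(t)=\int_{\{q>\theta\}}w\,dx$ be the number of sick people treated at intensity above $\theta$. In (8), replace the last term of $G_t$ by
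$$\int_0^\alpha\big(f+F[f,m_\theta(t)]\big)\,d\theta .$$
Since $\int_0^\alpha m_\theta\,d\theta=\int qw\,dx$ is locally integrable, the proof of Theorem 2 applies. It yields a solution $\bar v(t)\in\mathcal C$ for the policy
$$\bar q=\int_0^\alpha1_{B[\bar v,m_\theta]}\,d\theta.$$
These balls shrink as $\theta$ rises, so $c(\bar q)=\int_0^\alpha c'(\theta)1_{B[\bar v,m_\theta]}\,d\theta$. Hence
$$\int c(\bar q)\bar w\,dx=\int_0^\alpha c'(\theta)m_\theta\,d\theta=\int c(q)w\,dx .$$

In the proof of Theorem 3, replace (10) by
$$\int_A(\alpha v+qw)=\int_0^\alpha\!\int_A\big(v+1_{\{q>\theta\}}w\big)\,dx\,d\theta\le\int_0^\alpha\min\Big\{|A|,\int_Av+m_\theta\Big\}d\theta .$$
This is again an equality for $\bar q$ and a centered ball. The rest of that proof is unchanged.

Finally, $c(q)\ge c_0q$, so a budget $M$ buys at most $M/c_0$ cures. A disc policy pays exactly $c(\alpha)/\alpha$ per cure. Apply Theorem 5. $\square$

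## 4 Extension to a wealth constraint

Return to constant marginal cost, and suppose the authority has a fund $W$ that it may spend whenever it likes. Theorem 3 says where to spend along any spending path, so only the timing remains. We determine it for a large fund, with no interest and no discounting. Let
$$Y(W)=\sup\Big\{\iint v\,dx\,dt\ :\ \iint qw\,dx\,dt\le W\Big\}$$
be the greatest amount of sick time that can be averted. Throughout this section we maintain Assumptions 1 and 2 and add a third.

**Assumption 3.** $\mathbb E|h|<\infty$.

Norms and volumes now refer to $\mathbb R^{1+d}$, and $\mathcal H^d$ is surface measure. The answer will be expressed through the border costs (7) and the set
$$\Omega=\{\xi\in\mathbb R^{1+d}:\ \xi\cdot n\le E(n)\text{ for every unit vector }n\}.$$

We first bound the cost of treating all the sick in a large convex region of space and time. A shift in time turns any such campaign into a policy.

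**Theorem 7.** *Let $\Gamma\subset\mathbb R^{1+d}$ be a convex body with outer normal $n$, and let $q=\alpha1_{L\Gamma}$. Then*
$$\limsup_{L\to\infty}L^{-d}\iint qw_q\le\int_{\partial\Gamma}E(n)\,d\mathcal H^d .$$

*Proof.* Translate $\Gamma$ so that it contains a ball of radius $b>0$ about the origin. Write the points of $L\Gamma$ as $(L-s)p$, with $p\in\partial\Gamma$ and $0\le s\le L$. The volume element is $(L-s)^d(p\cdot n)\,ds\,d\mathcal H^d(p)$.

At almost every $p$ the normal is unique. There the indicators of $L(\Gamma-p)$ converge, off the tangent hyperplane, to the indicator of $\{n\cdot y<0\}$. By Theorem 1(b),
$$\limsup_L w_q((L-s)p)\le U_n(-s\,p\cdot n)\qquad(s>0).$$
For fixed $\ell$, the layer $s\le\ell$ therefore costs at most $L^d\big(\int_{\partial\Gamma}E+o(1)\big)$, by the reverse Fatou lemma.

Every point of $\Gamma'=(L-\ell)\Gamma$ is at distance at least $b\ell$ from the untreated region. On $\Gamma'$ we have $\partial_tw\le\beta(K*w-w)-(\alpha-r)w$. Integrate this over $\Gamma'$, which meets each line parallel to the time axis in an interval. The result is
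$$(\alpha-r)\int_{\Gamma'}w\le CL^d\eta(b\ell)+\beta\,\mathbb E\int_{(\Gamma'+(0,h))\setminus\Gamma'}w .$$
The last region has volume at most $CL^d|h|$, and $w\le\eta(b\ell/2)$ on it if $|h|\le b\ell/2$. By Assumption 3, the right side is at most $L^d$ times a factor that vanishes as $\ell\to\infty$. $\square$

The harder task is to show that no policy maintains a border more cheaply. The next theorem bounds spending from below by a change in a local stock plus net transfers between locations. The bound is exact for the straight border with normal $n$.

**Theorem 8.** *Let $n=(a,\nu)$ be a unit vector, and put $S=\nu\cdot h$. There are nondecreasing functions $\Phi$ and $\Theta_s$ $(s\in\mathbb R)$ on $[0,1]$, vanishing at $0$ and Lipschitz uniformly in $n$ and $s$, with the following properties.*

*(a) Every policy satisfies, almost everywhere,*
$$qw\ge-\partial_t\Phi(w)+\mathbb E\big[\Theta_S(w(t,x+h))-\Theta_S(w(t,x))\big]. \tag{14}$$

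*(b) The vector $\xi_n=\big(-\Phi(1),\ \mathbb E[h\,\Theta_S(1)]\big)$ satisfies $\xi_n\cdot n=E(n)$.*

*(c) The spatial part of $\xi_n$ tends to zero as $n\to(-1,0)$.*

*Proof.* Write $U=U_n$. If $U\equiv0$, take all the functions to be zero. Otherwise we proceed in four steps.

*Step 1: The profile.* We have $U(-\infty)=0$ by Theorem 1(c), and $U(\infty)=1$ by taking limits in (6).

If $a\ne0$, then $U$ is Lipschitz with constant $C/|a|$. If $a=0$, then $S$ has a bounded density, so $k$ maps bounded monotone functions to Lipschitz functions. In that case
$$U=\frac{\beta\,kU}{r\,kU+\mu+\alpha1_{\{z<0\}}}$$
is right-continuous and is Lipschitz apart from an upward jump at $0$.

Moreover, $U>0$ everywhere. If $\nu=0$, this follows from $|U'|\le CU$. If $\nu\neq0$ and $\inf\{U>0\}$ were finite, then just to the left of that point we would have $U=0$ and $kU>0$, contradicting (6).

*Step 2: A shadow price.* Put $\chi(z)=\min(1,(-z)_+)$. We construct a nonincreasing function $\lambda\ge0$ such that
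$$a\lambda'+k\Psi-(r\,kU+\mu)\lambda-\alpha(\lambda-1)_++\alpha\chi\,(1-\lambda)_+=0,\qquad\Psi=(\beta-rU)\lambda . \tag{15}$$
The term containing $\chi$ excludes the zero solution. It will turn out to vanish.

Let $\mathcal G[\lambda]$ be $\Lambda\lambda$ plus all the terms of (15) except $a\lambda'$. On nonnegative functions, $\mathcal G$ preserves order and nonnegativity. It also maps nonincreasing functions to nonincreasing functions, because $U$ and $kU$ are nondecreasing and $\chi$ is nonincreasing. The constant $\lambda_0=\alpha/(\alpha-r)$ satisfies $\mathcal G[\lambda_0]\le\Lambda\lambda_0$. So the iteration
$$\lambda_{j+1}(z)=\int_0^\infty e^{-\Lambda\tau}\mathcal G[\lambda_j](z+a\tau)\,d\tau$$
decreases to a nonincreasing solution of (15) with values in $[0,\lambda_0]$.

If $a\ne0$, this solution is Lipschitz with constant $C/|a|$. If $a=0$, it is also Lipschitz. Indeed $k\Psi$, $kU$, and $\chi$ are then Lipschitz, and with these held fixed the left side of (15) falls in $\lambda(z)$ with slope at least $\mu$.

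Taking limits in (15) gives $\lambda(-\infty)=\lambda_0>1$ and $\lambda(\infty)=0$. Thus $\{\lambda>1\}=(-\infty,z_0)$ for a finite $z_0$.

*Step 3: A conserved quantity.* For $0<u<1$, let $Z(u)=\inf\{z:U(z)\ge u\}$. Define
$$\Phi(u)=\int_0^u\lambda(Z(l))\,dl,\qquad\Theta_s(u)=\int_0^u\Psi(Z(l)-s)\,dl .$$
Their Lipschitz constants are at most $\lambda_0$ and $\beta\lambda_0$. The map $Z$ carries Lebesgue measure to $dU$, and $S$ is symmetric. Hence
$$\mathbb E\,\Theta_S(U(z+S))=\int_{(-\infty,z]}\Psi\,d(kU),\qquad\mathbb E\,\Theta_S(U(z))=\int_{(-\infty,z]}k\Psi\,dU. \tag{16}$$
For $U(z-)\le u\le U(z)$, put
$$Q(z,u)=\lambda(z)\big[(\beta-ru)\,kU(z)-\mu u\big]-\alpha u(\lambda(z)-1)_+-\mathbb E\big[\Theta_S(U(z+S))-\Theta_S(u)\big].$$
We claim that $Q\equiv0$ and $\lambda(0)=1$.

If $a=0$, then across the jump of $U$,
$$\partial_uQ(0,u)=\big[k\Psi-(r\,kU+\mu)\lambda-\alpha(\lambda-1)_+\big](0)=0$$
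by (15), since $\chi(0)=0$. So it suffices to consider $Q(z)=Q(z,U(z))$, which is locally Lipschitz in every case. It tends to zero at both ends of the line, by dominated convergence.

Differentiate using (16). The terms in $(kU)'$ cancel, and we obtain, almost everywhere,
$$\begin{aligned}Q'&=\lambda'\big[(\beta-rU)kU-\mu U-\alpha U1_{\{z<z_0\}}\big]+U'\big[k\Psi-(r\,kU+\mu)\lambda-\alpha(\lambda-1)_+\big]\\
&=\alpha U\lambda'\big(1_{\{z<0\}}-1_{\{z<z_0\}}\big)-\alpha\chi\,(1-\lambda)_+U',\end{aligned}$$
where the second line uses (6) and (15).

If $z_0\ge0$, the last term vanishes and $Q'\ge0$. If $z_0<0$, both terms are nonpositive. Thus $Q$ is monotone, and so it is identically zero. Since $U>0$, it follows that $\lambda$ is constant between $0$ and $z_0$. Hence $\lambda(0)=1$.

*Step 4: The three properties.* Fix $u\in(0,1)$. Put $z=Z(u)$ and $\psi=(\beta-ru)\lambda(z)$. The function $\Psi$ is nonincreasing, and $\Psi(z)\le\psi\le\Psi(z-)$.

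The derivative of $b\mapsto\psi b-\Theta_s(b)$ is $\psi-\Psi(Z(b)-s)$. Provided $U$ is continuous at $z+s$, this is nonpositive for $b<U(z+s)$ and nonnegative for $b>U(z+s)$. The proviso holds almost surely for $s=S$. Thus, for all $b\in[0,1]$,
$$\psi b-\Theta_S(b)\ge\psi\,U(z+S)-\Theta_S(U(z+S)).$$
Let $b$ depend on $h$, take expectations, and use $Q(z,u)=0$. Writing $\pi(u)=\lambda(Z(u))$, we obtain
$$\pi(u)\big[(\beta-ru)\,\mathbb Eb-\mu u\big]-\alpha u(\pi(u)-1)_+\ge\mathbb E\big[\Theta_S(b)-\Theta_S(u)\big]. \tag{17}$$
This extends to $u=0$ and $u=1$ by one-sided limits.

For any policy, the chain rule and (2) give
$$qw+\partial_t\Phi(w)=\pi(w)\big[(\beta-rw)K*w-\mu w\big]+qw\,(1-\pi(w)).$$
The last term is at least $-\alpha w(\pi(w)-1)_+$. Applying (17) with $u=w(t,x)$ and $b=w(t,x+h)$ proves (a).

We know that $\lambda\ge1$ to the left of zero and $\lambda\le1$ to the right. So $Q(z)=0$ and (6) give
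$$a\lambda U'+\alpha1_{\{z<0\}}U=\mathbb E\big[\Theta_S(U(z+S))-\Theta_S(U(z))\big].$$
For a bounded monotone function $g$, we have $\int(g(z+s)-g(z))\,dz=s\,(g(\infty)-g(-\infty))$. Integration in $z$ therefore yields $a\Phi(1)+E(n)=\mathbb E[S\,\Theta_S(1)]$, which is (b).

When $|a|\ge1/2$, the function $\Psi$ is Lipschitz uniformly in $n$. So $|\Theta_s(1)-\Theta_0(1)|\le C\min(1,|s|)$. Since $\mathbb Eh=0$, the spatial part of $\xi_n$ has length at most $C\,\mathbb E[|h|\min(1,|\nu||h|)]$. This proves (c). $\square$

Let $\hat\Omega$ be the closed convex hull of the vectors $\xi_n$. It is compact. Let $\hat E(p)=\sup_n\xi_n\cdot p$ be its support function. By Theorem 8(b), $\hat E\ge E\ge0$ on unit vectors. For a set $D$ of finite perimeter, with reduced boundary $\partial^*D$ and outer normal $n$, define
$$\mathcal E(D)=\int_{\partial^*D}\hat E(n)\,d\mathcal H^d .$$

We use three standard facts (Ambrosio, Fusco, and Pallara 2000; Maggi 2012, chapter 20).

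- *Coarea.* If $f$ is smooth, takes values in $[0,1]$, and has integrable gradient, then $\int\hat E(-\nabla f)=\int_0^1\mathcal E(\{f>s\})\,ds$.
- *Cutting.* Intersecting a set of finite volume with a half-space does not raise $\mathcal E$.
- *Semicontinuity.* If $1_{D_j}$ or $f_j$ converges to $1_D$ in $L^1$, then $\mathcal E(D)$ is at most the lower limit of $\mathcal E(D_j)$ or of $\int\hat E(-\nabla f_j)$. This remains true when all integrals are restricted to an open set.

The next theorem shows that every policy approximately clears some set and pays for that set's border. Let $\rho_\ell(y)=\ell^{-d-1}\rho(y/\ell)$, where $\rho$ is a smooth probability density supported in the unit ball.

**Theorem 9.** *For every $\delta\in(0,1/4)$ there are $\ell\ge1$ and $C_\delta$ with the following property. If a policy spends at most $W$, then $f=\rho_\ell*v$ satisfies*
$$\|f-v\|_1\le C_\delta W,\qquad\int\big(\hat E(-\nabla f)-\rho_\ell*(qw)\big)_+\le\delta W. \tag{18}$$
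*Moreover, there is a set $D$ of finite volume and perimeter such that*
$$\|v-1_D\|_1\le C_\delta W,\qquad\mathcal E(D)\le(1+6\delta)W. \tag{19}$$

*Proof.* By (4), $\iint v\,K*w=\iint w\,K*v\le W/r$. For $u,u'\in[0,1]$, both $u(1-u)$ and $|u-u'|$ are at most $u(1-u')+u'(1-u)$. Writing $\Delta(y)=\|v(\cdot+y)-v\|_1$, we get
$$\|vw\|_1\le2W/r,\qquad\mathbb E\,\Delta(0,h)\le2W/r .$$
The second form of (3) gives $\|\partial_tv\|_1\le CW$.

The function $\Delta$ is subadditive, and $K$ is bounded away from zero on some ball $B_{2b}$. For $|x|\le b$, average the inequality $\Delta(0,x)\le\Delta(0,x')+\Delta(0,x-x')$ over $x'\in B_b$. This gives $\Delta(0,x)\le CW$. By subadditivity, $\Delta(y)\le C(1+|y|)W$ for all $y$. Since the derivatives of $\rho_\ell$ have integral zero, it follows that for $\ell\ge1$,
$$\|f-v\|_1\le C\ell W,\qquad\|\nabla f\|_1\le CW,\qquad\|\nabla^2f\|_1\le CW/\ell. \tag{20}$$

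Now convolve (14) with $\rho_\ell$. The differences $\Phi(w)-\Phi(1)w$ and $\Theta_s(w)-\Theta_s(1)w$ are bounded by $Cvw$, since they are Lipschitz in $w$ and vanish at $0$ and $1$. Moving the derivative and the translation onto $\rho_\ell$ shows that they contribute at most $CW/\ell$ in $L^1$.

The remaining terms are linear in $\rho_\ell*w=1-f$. By (20), replacing $f(t,x+h)-f(t,x)$ with $h\cdot\nabla_xf$ in these terms causes an $L^1$ error of at most $CW\,\mathbb E\min(|h|,|h|^2/\ell)$. Thus, for each $n$,
$$\rho_\ell*(qw)\ge-\xi_n\cdot\nabla f-e_n,\qquad\|e_n\|_1\le\varepsilon(\ell)W,$$
where $\varepsilon(\ell)\to0$ independently of the policy.

Given $\delta'>0$, choose $n_1,\dots,n_m$ so that $\max_j\xi_{n_j}\cdot p\ge\hat E(p)-\delta'|p|$ for all $p$. The integral in (18) is then at most $(C\delta'+m\,\varepsilon(\ell))W$. Choosing $\delta'$ first and then $\ell$ proves (18).

It follows that $\int\hat E(-\nabla f)\le(1+\delta)W$. By the coarea formula, there is a level $s\in[\delta,1-\delta]$ such that $D=\{f>s\}$ has finite perimeter and
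$$\mathcal E(D)\le\frac{1+\delta}{1-2\delta}W\le(1+6\delta)W.$$
A set of finite perimeter has finite volume unless its complement does. The complement of $D$ contains $\{t<-\ell\}$, so $|D|<\infty$. Finally,
$$|f-1_D|\le f(1-f)/\delta\le(vw+|f-v|)/\delta,$$
which gives (19). $\square$

The upper and lower bounds now identify $\hat\Omega$.

**Theorem 10.** *The set $\Omega$ equals $\hat\Omega$ and is a convex body with support function $E$. Its sections at fixed dates are centered discs, and its earliest section is a single point.*

*Proof.* Let $\Gamma$ be a cube having a given unit vector $n$ as one of its normals. Apply Theorems 7 and 9 to $q=\alpha1_{L\Gamma}$, and call the resulting set $D_L$. Then
$$|L\Gamma\setminus D_L|\le\int_{L\Gamma}w+\|v-1_{D_L}\|_1=O(L^d).$$
So $\Gamma\cap(D_L/L)$ converges to $\Gamma$ in $L^1$. Cutting and semicontinuity give $\int_{\partial\Gamma}\hat E\le(1+6\delta)\int_{\partial\Gamma}E$. Since $\delta$ is arbitrary and $\hat E\ge E$, we conclude that $\hat E(n)=E(n)$. Hence $\Omega=\hat\Omega$.

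Next, $E(n)>0$ whenever $a\le0$. If $\nu=0$, treatment starts at date zero from the endemic state, and the claim is clear. If $\nu\ne0$, then up to date zero the treated region lies in $\{\nu\cdot x<0\}$, and Theorem 1(a) gives $E(n)\ge|\nu|\sigma$. So $\Omega$ has positive width in every direction and therefore has an interior. It is invariant under rotations of space, so its sections are centered discs.

Let $(t_0,x_0)$ belong to the earliest section, and suppose $x_0\ne0$. Take $n=(a,\nu)$ with $a<0$ and $\nu$ a positive multiple of $x_0$. Write $\xi_n=(\xi^t_n,\xi^x_n)$. Since $\xi^t_n\ge t_0$,
$$at_0+|\nu||x_0|\le E(n)=\xi_n\cdot n\le at_0+|\nu||\xi^x_n| .$$
Letting $\nu\to0$ contradicts Theorem 8(c). $\square$

Our last tool is the Wulff inequality in the quantitative form of Figalli, Maggi, and Pratelli (2010, Theorem 1.1). For a set $D$ of finite perimeter and finite positive volume,
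$$\mathcal E(D)\ge(d+1)|\Omega|^{1/(d+1)}|D|^{d/(d+1)}\big(1+c_d\,\mathcal A(D)^2\big). \tag{21}$$
Here $c_d>0$, and $\mathcal A(D)$ is the infimum of $|D\triangle\Omega'|/|D|$ over translated and scaled copies $\Omega'$ of $\Omega$ with $|\Omega'|=|D|$. Translating $\Omega$ does not change $\mathcal E(D)$, so the position of the origin is immaterial. By the divergence theorem, $\mathcal E(\Omega)=(d+1)|\Omega|$.

These results together give the third main result.

**Theorem 11.** *Suppose Assumptions 1, 2, and 3 hold. Define $L$ by $W=(d+1)|\Omega|L^d$, and let $W\to\infty$.*

*(a) The greatest undiscounted benefit satisfies*
$$Y(W)\sim|\Omega|L^{d+1}=|\Omega|^{-1/d}\Big(\frac W{d+1}\Big)^{(d+1)/d}.$$
*It is attained asymptotically by treating all the sick in a translate of $(1-o(1))L\Omega$.*

*(b) Any family of policies that spend at most $W$ and achieve $(1-o(1))Y(W)$ satisfies, after translations in space and time, $\|v-1_{L\Omega}\|_1=o(L^{d+1})$.*

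*(c) Any such family spends $o(W)$ in every time interval of length $o(L)$.*

*Proof.* Fix $\varepsilon\in(0,1)$. By Theorems 7 and 10, treating all the sick in $(1-\varepsilon)L\Omega$ costs at most $W$ when $W$ is large. The benefit is at least $|(1-\varepsilon)L\Omega|-W/\alpha$.

Conversely, for any policy that spends at most $W$, (19) and (21) give
$$\|v\|_1\le|D|+C_\delta W\le(1+6\delta)^{(d+1)/d}|\Omega|L^{d+1}+C_\delta W .$$
Since $W=o(L^{d+1})$, and $\varepsilon$ and $\delta$ are arbitrary, (a) follows.

For a family as in (b), the sets in (19) have $|D|\sim|\Omega|L^{d+1}$. So (21) gives $c_d\mathcal A(D)^2\le6\delta+o(1)$. The $L^1$ distance from $v$ to the translates of $1_{L\Omega}$ is therefore at most $(C\sqrt\delta+o(1))L^{d+1}$. This proves (b).

For (c), translate as in (b). Suppose that along a subsequence, intervals of length $o(L)$ carry spending of at least $\theta W$, where $0<\theta<1/2$. Passing to a further subsequence, their positions divided by $L$ converge to some $s\in[-\infty,\infty]$.

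The measure $E(n)\,d\mathcal H^d$ on $\partial\Omega$ gives no mass to any single date. At intermediate dates, the boundary of a section has dimension $d-1$. The earliest section is a point, by Theorem 10. The latest section has normal $(1,0)$, and $E(1,0)=0$ by Theorem 1(a) and (c).

We can therefore choose an open set of dates that stays away from $s$ and carries at least the share $1-\theta/3$ of this measure. Let $O$ be the corresponding open region of space and time. Apply (18) with $\delta=\theta/3$. By (b), $f(L\,\cdot)\to1_\Omega$ in $L^1$. For large $W$, the $\ell$-neighborhoods of the intervals miss $LO$. Semicontinuity then gives
$$(1-\theta)W\ge\int_{LO}\rho_\ell*(qw)\ge\int_{LO}\hat E(-\nabla f)-\frac\theta3W\ge\Big(1-\frac{2\theta}3-o(1)\Big)W,$$
which is a contradiction. $\square$

To leading order, the best campaign in the plane starts at a point and widens to a radius of order $\sqrt W$. It lasts for a time of the same order.

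## 5 Conclusion

The case for focusing does not depend on isolated groups, tight budgets, or constant marginal cost. In a homogeneous, connected population whose contacts decline with distance, the authority should create a favored area even though none exists at the outset. With constant marginal cost, that area is one fully treated disc. If treatment is effective and the mean contact distance is finite, long-run benefit in the plane grows as the square of the annual budget. Undiscounted lifetime benefit grows as the three-halves power of wealth.

The model has limits. It is deterministic, its territory is uniform and unbounded, and recovery confers no immunity. The cost of a cure does not rise as cases become rare, so there is no charge for surveillance of cleared areas. The laws of returns are asymptotic, and the constants $\sigma$ and $|\Omega|$ are defined through equation (6) rather than in closed form. The objective also gives no weight to equity, although the optimal policy treats identical people very differently. Comparing Theorem 5 with (5) shows how much health an authority gives up by spreading its treatment thinly.

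## Appendix: What survives on a general contact network

The exact policy relies on the symmetry of Euclidean space. The link between returns and borders does not, if we accept a loss of constant factors. The argument follows the use of cuts in Ganesh et al. (2005) and Drakopoulos et al. (2017).

Let the population be any $\sigma$-finite measure space. Replace convolution by a symmetric kernel $K(x,x')\ge0$ with $\int K(x,x')\,dx'=1$, and keep the endemic starting point. Equations (2) through (4) still hold. Define
$$P(A)=\int_A\int_{A^c}K,\qquad\mathcal I(m)=\sup\{|A|:\ |A|<\infty,\ P(A)\le m\}.$$
Thus $\mathcal I(m)$ is the largest finite population that can be enclosed by a border crossed by at most $m$ contacts.

**Theorem 12.** *On any such network:*

*(a) With a constant budget $M$, every feasible policy has $N(t)\le\mathcal I(2M/r)+2M/r$ at every date.*

*(b) Suppose $\alpha>r$, $|A|<\infty$, and $P(A)\le(\alpha-r)M/(\alpha\beta)$. Treating all the sick in $A$ can be financed by the budget $M$ together with a one-time grant of $\alpha|A|/(\alpha-r)$. It yields $\liminf_{t\to\infty}N(t)\ge|A|-M/\alpha$.*

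*Proof.* For (a), let $A=\{v>1/2\}$ and
$$J=\frac12\iint K(x,x')\big[v(x)w(x')+v(x')w(x)\big].$$
Identity (4) says that $N'\le M-rJ$. The bracket is always at least $\min(v(x),w(x))$. It is at least $1/2$ when exactly one of the two points lies in $A$. Hence $\int\min(v,w)\le2J$ and $P(A)\le2J$, so
$$N\le|A|+2J\le\mathcal I(2J)+2J.$$
Whenever $N$ exceeds the bound in (a), we therefore have $J>M/r$ and $N'<0$. Since $N(0)=0$, the bound is never exceeded.

For (b), put $X=\int_Aw$. Integrating (2) over $A$ gives $X'\le\beta P(A)-(\alpha-r)X$. Therefore
$$X(t)\le M/\alpha+|A|e^{-(\alpha-r)t}.$$
The rate of spending is $\alpha X$, and $N\ge|A|-X$. $\square$

In particular, suppose every set of finite population sends at least a fixed share of its contacts outside itself. Then $\mathcal I(m)\le Cm$, and returns are at most linear in the budget. Returns of higher order require large populations with comparatively few outside contacts.
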